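# Exact Kernel Dynamics of Deep Convolutional Neural Networks and the Direction of Condensation

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernels of a convolutional neural network (CNN) with small initialization condense onto a few directions. For CNNs with a dense readout, the existing theory linearizes a two-layer network and stops before the loss moves. It does not explain why the observed direction appears to belong to the images rather than to the task. We derive closed deterministic equations for the kernels of a smooth CNN of any depth trained on $n$ images with $P$ patches each, and prove that they are accurate to $O(n^{-1/2})$ on bounded time intervals. The images may be non-Gaussian, the patches may overlap, and the labels may depend on the images in any way. The force on the kernels is a population term plus a Hebbian term of relative weight $P/n$. When $n\ll P$, the kernels of all layers follow a single label-free trajectory until the loss vanishes. Two-layer ReLU kernels condense on the maximizers of $V+(n/P)S$, where $V$ is the variance of the activation and $S$ measures its correlation with the label. In an explicit example, the condensed direction jumps from the image dictionary to the teacher filter at $n=P$.

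## 1 Introduction

An over-parameterized network can fit its data in many ways, so the training dynamics decide what it learns. One visible effect of these dynamics is condensation: from a small initialization, the input weights of hidden neurons gather along a few directions (Maennel et al., 2018; Luo et al., 2021). Zhou et al. (2023) asked how the structure of a network affects this phenomenon, and studied CNNs. They proved that the kernels of a wide two-layer CNN with a tanh-like activation first align with the top singular vector of a matrix $Z$ built from the images and labels.

Their experiments go further than their theorem. They include several convolution layers, ReLU, and training to full accuracy. They also raise a puzzle: $Z$ is linear in the labels, yet on both MNIST and CIFAR10 its top singular vector is almost constant on each input channel. One would therefore like to know what force moves the kernels once the linearization fails, and how much of that force comes from the labels.

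The answer lies in the structure of the network. It has separate readout weights at each of the $P$ positions of the last feature map, while the number of kernel weights does not grow with $P$. The readout retains a trace of each of the $n$ training images. Backpropagation sends this trace to the kernels, and weight sharing adds it up over all positions. The sum is a deterministic force that correlates present activations with past ones, as in Hebbian learning.

We make this precise in three results.

1. For any depth and any ratio $n/P$, Theorem 1 gives closed equations for the kernels, the training risk and the test risk. It requires neither linearization nor infinite width.
2. For $n\ll P$, Theorem 2 shows that the kernels of all layers follow the same trajectory for every labelling rule, up to the end of training.
3. For two-layer ReLU networks with small initialization, Theorem 3 identifies the directions of initial condensation as a function of $n/P$. For $n\ll P$ it proves that they are also the final directions.

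## 2 Related works

Condensation is surveyed by Xu et al. (2025). Chen and Luo (2024) treat three-layer fully-connected networks. Kumar and Haupt (2025) prove early directional convergence for deep homogeneous networks with locally Lipschitz gradients. These results concern the time before the loss decreases, and they describe the directions through the labelled sample. Xiang and Chakraborty (2026) prove alignment and convergence for two-layer ReLU CNNs with sum-pooling, on data with one signal patch per image.

Maennel et al. (2020) show that, for Gaussian inputs and random labels, the covariance of the first-layer weights is aligned with that of the inputs. Chowers and Weiss (2022) observe the same first-layer energy profile under true and random labels. They derive it for a linear pooled CNN, assuming that the labels are uncorrelated with the patches. Theorem 2 proves the agreement between true and random labels for deep nonlinear networks, under a condition on the sample size. Hebbian rules are known to produce principal components and sparse codes (Oja, 1982; Brito and Gerstner, 2016), and Ingrosso and Goldt (2022) relate supervised receptive fields to non-Gaussian input statistics.

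Equations with memory for high-dimensional training are known as dynamical mean-field equations. Rigorous versions are due to Celentano et al. (2021) and Gerbelot et al. (2022), and to Han and Imaizumi (2025) for multi-layer fully-connected networks. Bordelon et al. (2024) derive such equations for regression on fixed features. In these works a fixed random matrix multiplies the high-dimensional weights. Here that matrix has dependent entries and changes nonlinearly with the kernels. Our proof adapts the leave-one-out method (Bai and Zhou, 2008; El Karoui et al., 2013). The monotone ratios of Appendix C are modelled on the normalized margin of Lyu and Li (2020).

## 3 Preliminaries

### 3.1 Some Notations

We write $|v|$ for the Euclidean norm. For matrices, $\|H\|$ and $\|H\|_*$ are the operator and nuclear norms, and $\langle H,H'\rangle=\operatorname{tr}H^\top H'$. The all-ones vector is $\mathbb 1$, and $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto $\mathbb 1^\perp$. Constants $C,c>0$ may change from line to line. They never depend on $n$, $P$ or the labelling rule.

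### 3.2 Problem Setup

Let $\theta$ collect the kernels and biases of all convolution layers, which use no padding. The last feature map has $P$ positions and $M$ channels. Its value at position $u$ is $g(\theta;x_u)\in\mathbb R^M$, where the patch $x_u\in\mathbb R^d$ is the receptive field of $u$. The network and its empirical risk are
$$
f(x)=\nu\sum_{u=1}^P\langle a_u,g(\theta;x_u)\rangle+b,\qquad R(\theta,a)=\min_b\frac1{2n}\sum_{i=1}^n\big(f(x_i)-y_i\big)^2 .
$$
Both $\theta$ and $a$ follow the gradient flow of $R$. With output multiplier $\nu=1$, this is the network of Zhou et al. (2023) with one addition, the fitted intercept $b$.

Let $(x,y)$ be a random labelled image whose patches share the law of a vector $\xi$. Define
$$
V(\theta)=\sum_{\beta=1}^M\operatorname{Var}g_\beta(\theta;\xi),\qquad S(\theta)=\sum_{\beta=1}^M\sum_{u=1}^P\operatorname{Cov}\big(y,g_\beta(\theta;x_u)\big)^2 .
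$$
For a two-layer CNN, $\theta=(w_1,\dots,w_M)$ and $g_\beta=\sigma(\langle w_\beta,x_u\rangle)$. A bias can be included by appending a constant to each patch. We write $V(w)$ and $S(w)$ for the contributions of one kernel $w$.

## 4 Condensation of the convolution kernels in examples

Theorem 3 will show that two-layer kernels condense on the unit vectors that maximize $V+\alpha S$, where $\alpha=n/P$. We first compute this objective in three cases without biases.

**The constant filter.** For $\sigma(s)=s$, the maximizer of $V$ is the first principal component of the patches. Suppose the pixels have unit variance and any two pixels of a patch have correlation at least $1-\varepsilon$. The patch covariance then has trace $d$, and its quadratic form at $\mathbb 1/\sqrt d$ is at least $(1-\varepsilon)d$. Its second eigenvalue is thus at most $\varepsilon d$, and its first eigenvector has squared cosine at least $1-2\varepsilon$ with $\mathbb 1$. For centered labels, Lemma 5 gives $\alpha|Zw|^2\approx V(w)+\alpha S(w)$ for the matrix $Z$ of Zhou et al. Its top singular vector is therefore close to the constant filter when $\alpha$ is small, whatever the task.

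**Sparse filters.** Let $\sigma$ be ReLU, and let $\xi$ be symmetric with identity covariance. For $|w|=1$,
$$
V(w)=\tfrac12-\tfrac14\big(\mathbb E|\langle w,\xi\rangle|\big)^2 .
$$
Maximizing $V$ is then the $\ell^1$ problem of dictionary learning (Bai et al., 2019).

**A transition at $n=P$.** Keep ReLU. Let the patches be independent and uniform on $\{\pm\sqrt d\,e_k\}$, for an orthonormal dictionary $e_1,\dots,e_d$ with $d\ge2$. Put $v=d^{-1/2}\sum_ke_k$, and let the label be the inner product of $v$ with the first patch. Then $S(w)=\langle v,w\rangle^2/4$, and in dictionary coordinates
$$
V(w)+\alpha S(w)=\frac12+\frac1{4d}\Big[\alpha\Big(\sum_kw_k\Big)^2-\|w\|_1^2\Big].
$$
The bracket is at most $(\alpha-1)\|w\|_1^2$, and $1\le\|w\|_1^2\le d$. For $\alpha<1$ the maximizers are exactly the atoms $\pm e_k$. For $\alpha>1$ they are exactly $\pm v$.

## 5 Theory

**Assumption 1 (Data).** The samples are independent copies of $(x,y)$, with $\mathbb Ey=0$, $\mathbb Ey^2=1$ and $|y|\le B$. Every patch has the law of $\xi$, and $|\xi|\le B$. There is a graph on the positions, of maximum degree $\Delta$, such that two disjoint families of patches are independent whenever no edge joins them.

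This covers bounded stationary images with a finite range of dependence, at any stride. Colour the graph with $\Delta+1$ colours. Patches of one colour are independent, so Bessel's inequality gives $S\le(\Delta+1)V$ for every labelling rule.

**Assumption 2 (Smooth network).** The map $g$ is fixed and $C^\infty$. The flow starts from a fixed $\theta_0$ and a readout with $|a(0)|\le n^{-1/2}$. For a constant $K$, we have $\nu\le K$ and $\nu^2P\le Kn$.

Any depth is allowed, with tanh, sigmoid, SiLU or $x\tanh x$ activations and average pooling. The choice $\nu=1$ covers $n\ge P/K$, and $\nu^2=n/P$ covers $n\le P$.

Define the centered feature vector and its moments by
$$
\phi(\theta)=\nu\big(g(\theta;x_u)-\mathbb Eg(\theta;\xi)\big)_{u\le P}\in\mathbb R^{PM},\qquad m(\theta)=\mathbb E\,y\phi(\theta),\qquad \Sigma(\theta,\theta')=\mathbb E\,\phi(\theta)\phi(\theta')^\top .
$$
Along a path, write $m_t=m(\theta_t)$ and $\Sigma_{ts}=\Sigma(\theta_t,\theta_s)$. The gradient $\nabla$ acts on the first argument. Given a scalar function $\Gamma_{ts}$, let $z_t=\mathcal Q_t[h_\cdot]$ denote the solution of $z_t+\int_0^t\Gamma_{ts}z_s\,ds=h_t$.

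The effective equations, with $G_{ts}=0$ for $t<s$, are
$$
\Gamma_{ts}=\tfrac1n\langle G_{ts},\Sigma_{ts}\rangle,\qquad \partial_tG_{ts}=-\mathcal Q_t[\Sigma_{t\cdot}G_{\cdot s}],\qquad G_{ss}=I,\tag{1}
$$
$$
\rho_t=\mathcal Q_t[1],\qquad \bar a_t=\int_0^t\rho_sG_{ts}m_s\,ds,\tag{2}
$$
$$
A_{ts}=\bar a_t\bar a_s^\top+\frac1n\int_0^t\!\!\int_0^s q_{t's'}\,G_{tt'}\Sigma_{t's'}G_{ss'}^\top\,ds'\,dt',\tag{3}
$$
$$
e_{ts}=1-\langle\bar a_t,m_t\rangle-\langle\bar a_s,m_s\rangle+\langle A_{ts},\Sigma_{ts}\rangle,\qquad q=(\mathcal Q\otimes\mathcal Q)e,\tag{4}
$$
and the kernels obey
$$
\dot\theta_t=\mathcal F_t[\theta]:=\underbrace{\rho_t\langle\bar a_t,\nabla m_t\rangle-\mathcal Q_t\big[\langle A_{t\cdot},\nabla\Sigma_{t\cdot}\rangle\big]}_{\text{population term}}+\underbrace{\frac1n\int_0^tq_{ts}\langle G_{ts},\nabla\Sigma_{ts}\rangle\,ds}_{\text{Hebbian term}} .\tag{5}
$$
Here $\bar a$ and $A$ describe the first two moments of the readout, and $G$ its response to a perturbation. The function $\Gamma$ is the influence of a training image on its own prediction. The operator $\mathcal Q$ turns the residual of a fresh image into that of a training image.

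Let $\hat\theta_t$ denote the kernels of the real gradient flow.

**Theorem 1 (Exact dynamics).** *Under Assumptions 1 and 2, for every $T$ and $\delta>0$ there is $C$ with the following property. If $n\ge C$, then (1)–(5) has a unique solution on $[0,T]$ starting at $\theta_0$, and with probability at least $1-\delta$,*
$$
\sup_{t\le T}|\hat\theta_t-\theta_t|\le Cn^{-1/2}.
$$
*For each $t\le T$, with probability at least $1-\delta$, the training and test risks are within $Cn^{-1/2}$ of $q_{tt}/2$ and $e_{tt}/2$.*

The labels enter these equations only through $m$. In particular, a task whose label is independent of each single receptive field trains the same kernels as random labels. For $\nu=1$, expanding (5) at $t=0$ gives
$$
\theta_t=\theta_0+\tfrac{t^2}4\,\nabla\big(S+\tfrac PnV\big)(\theta_0)+O(t^3).
$$
The objective of Section 4 thus sets the initial motion at every depth.

When $n\ll P$, only the Hebbian term survives. Put $k(\theta,\theta')=\sum_\beta\operatorname{Cov}\big(g_\beta(\theta;\xi),g_\beta(\theta';\xi)\big)$, and let $\theta^H$ solve
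$$
\dot\theta^H_t=\varrho_t\int_0^t\varrho_s\nabla k(\theta^H_t,\theta^H_s)\,ds,\qquad \varrho_t=1-\int_0^t\varrho_s\,k(\theta^H_t,\theta^H_s)\,ds,\qquad\theta^H_0=\theta_0.\tag{6}
$$
The data enter (6) only through the law of one patch.

**Theorem 2 (Label-free training).** *Let Assumptions 1 and 2 hold with $\nu^2=n/P$ and $V(\theta_0)>0$. Then $\theta^H_t$ converges, and $V(\theta^H_t)\ge V(\theta_0)$ for all $t$. For every $\eta,\delta>0$ there is $C$ such that, if $n\ge C$ and $P\ge Cn$, then with probability at least $1-\delta$ the training risk tends to zero and*
$$
\sup_{t\ge0}|\hat\theta_t-\theta^H_t|\le\eta .
$$

The path $\theta^H$ does not depend on $n$ or $P$, and its initial acceleration is $\nabla V(\theta_0)/2$. Unless $\theta_0$ is a critical point of $V$, the kernels therefore move by a distance of order one.

We now turn to vanishing initialization, in the regime of Zhou et al.

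**Assumption 3 (Two-layer homogeneous network).** We have $\nu=1$ and $\sigma(s)=\max(s,c_0s)$ with $|c_0|\le1$, and $V_*:=\max_{|w|=1}V(w)>0$. The entries of $\theta$ and $a$ start as independent $\mathcal N(0,\epsilon^2)$ variables. With the data fixed, $M\to\infty$ and $M\epsilon^2\to0$.

This includes ReLU and the scaling $\epsilon^2=M^{-\gamma}$ with $\gamma>1$. A solution is an absolutely continuous curve that satisfies the backpropagation equations almost everywhere, with $\sigma'(0)$ taking any values in $[c_0,1]$. Every Clarke subgradient flow is a solution.

**Theorem 3 (Directions of condensation).** *Under Assumptions 1 and 3, for every $\eta,\delta,K>0$ there is $C$ with the following property. In each case below, with probability at least $1-\delta$ over the data, the conclusion holds for all solutions with probability tending to one over the initialization. In both cases $T_1$ is a time with $|\hat\theta_{T_1}|/|\hat\theta_0|\to\infty$.*

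*(a) If $n,P\ge C$ and $\alpha=n/P\le K$, then*
$$
\frac{(V+\alpha S)(\hat\theta_{T_1})}{|\hat\theta_{T_1}|^2}\ \ge\ \max_{|w|=1}(V+\alpha S)(w)-\eta .
$$

*(b) If $P\ge Cn$, the flow converges to a point of zero training risk, and*
$$
\frac{V(\hat\theta_t)}{|\hat\theta_t|^2}\ge V_*-\eta\qquad\text{for all }t\in[T_1,\infty].
$$
*In (b) the data event depends only on the images, and the labels may be any non-constant vector.*

The left sides are averages over the directions $w_\beta/|w_\beta|$ with weights $|w_\beta|^2$. Kernels that miss the maximum by more than $\sqrt\eta$ thus carry at most a fraction $\sqrt\eta$ of the squared norm. The last example of Section 4 shows that (b) can fail for any fixed $n/P>1$, so its sample condition has the right order.

## 6 Conclusion

In a CNN with a dense readout, fitting individual images exerts a deterministic Hebbian force on the shared kernels. The ratio of samples to patches decides how this force compares with that of the labels. When the ratio is small, training is label-free at every depth, and two-layer kernels condense on directions of maximal activation variance.

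The results concern gradient flow on the square loss with a fitted intercept, and images without long-range dependence. For $n$ comparable to $P$ they cover bounded times and the initial condensation. The long-time behaviour of (1)–(5) in that regime remains open.

## Appendix A. Deep CNNs with Any Sample Size

We use the Efron–Stein inequality in the following form. If $X$ is a function of independent samples and $X_i$ does not depend on sample $i$, then $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$.

Since $|\phi(\theta_0)|\le C\sqrt n$, the initial risk is at most a constant $C_0\ge1$. By the energy identity, the real flow moves at most $\sqrt{C_0T}$ up to time $T$. Let $\mathcal B$ be the closed ball of radius $\sqrt{C_0T}+1$ around $\theta_0$.

### A.1 Several Estimates on the Features

A *feature* $\psi$ is $\phi(\theta)$ or one of its $\theta$-derivatives of bounded order, with $\theta$ in a fixed cube containing $\mathcal B$. Its value on image $i$ is $\psi_i$. Let $\Psi(\theta)=n^{-1/2}[\phi_1(\theta),\dots,\phi_n(\theta)]$. Let $\Lambda$ be the supremum over $\mathcal B$ of the operator norms of $\Psi$ and its partial derivatives of order at most two.

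**Lemma 1.** *For features $\psi,\psi'$, a fixed vector $v$ and a fixed matrix $H$:*

1. *$|\psi|^2\le Cn$, and $\langle v,\psi\rangle$ is sub-Gaussian with constant $C\nu|v|$. In particular $\|\mathbb E\psi\psi'^\top\|\le C\nu^2$ and $|\mathbb Ey\psi|\le C\nu$.*
2. *$\operatorname{Var}(\psi^\top H\psi')\le Cn\|H\|^2$.*
3. *Each moment of $\Lambda$ is bounded by a constant.*

*Proof.* (1) The entries of $\psi$ are bounded by $C\nu$. Apply Hoeffding's inequality within each colour class and add the $\Delta+1$ results.

(2) Expand the variance in cumulants. The two pairings give traces of products of four $PM\times PM$ matrices, each at most $CP\nu^4\|H\|^2$. A fourth cumulant vanishes unless its positions form a connected set in the graph. There are $O(P)$ such terms, each at most $C\nu^4\|H\|^2$. Finally, $P\nu^4\le Cn$.

(3) For unit vectors $v,v'$, the sum $\sum_iv'_i\langle v,\psi_i\rangle$ is $C\nu$-sub-Gaussian. A union bound over nets of the two spheres gives
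$$
\|[\psi_1,\dots,\psi_n]\|\le C\nu(\sqrt{PM}+\sqrt n+z)
$$
with probability at least $1-2e^{-z^2}$. This bounds the moments at each fixed $\theta$. On a cube in $\mathbb R^p$, the supremum of the norm of a smooth function is at most $C$ times the sum of the integrated norms of its derivatives of order at most $p$. Apply this to $\Psi$ and its first two derivatives. ∎

### A.2 Solving the Effective Equations

**Lemma 2.** *For every continuous path in $\mathcal B$ on $[0,T']$ with $T'\le T$, equations (1)–(4) have a unique continuous solution, and $\|G\|,|\bar a|,\|A\|_*,|e|,|q|\le C$. A family with $\|\tilde G\|\le1$ that satisfies them up to errors $\varepsilon$ in these norms is within $C\varepsilon$ of the solution; the same holds for (1) alone. Moreover,*
$$
|\mathcal F_t[\theta]-\mathcal F_t[\theta']|\le C\sup_{s\le t}|\theta_s-\theta'_s| .
$$

*Proof.* For two-time functions put
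$$
(X*Y)_{ts}=\int_s^tX_{t\tau}Y_{\tau s}\,d\tau,\qquad\|X\|_z=\int_0^{T'}e^{-z\tau}\sup_{t-s=\tau}\|X_{ts}\|\,d\tau .
$$
This norm is submultiplicative for $*$. The constant function $\mathsf I_{ts}=I$ satisfies $\|\mathsf I\|_z\le1/z$ and $\sup\|\mathsf I*X\|\le e^{zT}\|X\|_z$.

The operator $\mathcal Q$ is the identity plus integration against $Q'=\sum_{j\ge1}(-\Gamma)^{*j}$. Hence (1) is the fixed-point equation
$$
G=\mathsf I-\mathsf I*\big((\Sigma_{tt}G_{ts})+(Q'_{ts}\Sigma_{ts})*G\big).
$$
By Lemma 1, $\|\Sigma\|\le C$ and $\|\Sigma\|_*/n\le CP\nu^2/n\le C$. Thus $\|\Gamma\|_z\le C\|G\|_z$. For a large constant $z$, the right side maps the ball $\|G\|_z\le2/z$ into itself with Lipschitz constant $C/z<1/2$.

This gives existence, uniqueness and stability in that ball. Using the equation once more turns these estimates into uniform ones. The ball contains every function bounded by $1$. Any continuous solution lies in such a ball for large $z$, because $G_{ss}=I$.

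Now $Q'$ is bounded, and (2) is explicit. Substituting (3) into (4) gives an affine equation for $q$. Its linear part is bounded at $(t,s)$ by $C\int_0^t\int_0^s|q|$, so its Neumann series converges uniformly. This gives existence, uniqueness and stability for $q$, and then for $A$ and $e$.

Changing the path by $\varepsilon$ changes $\Sigma$ and $\nabla\Sigma$ by at most $C\nu^2\varepsilon$ in operator norm. It changes $m$ and $\nabla m$ by at most $C\nu\varepsilon$. The same stability estimates, applied on $[0,t]$, give the last claim. ∎

Differentiation shows that $G$ is the Green's function of its own linear equation:
$$
\dot z_t=-\mathcal Q_t[\Sigma_{t\cdot}z_\cdot]+h_t,\quad z_0=0\quad\Longrightarrow\quad z_t=\int_0^tG_{ts}h_s\,ds.\tag{7}
$$

### A.3 Linear Dynamics along a Fixed Path

Fix a deterministic continuous path $\theta_t\in\mathcal B$, and write $\phi_i(t)=\phi_i(\theta_t)$. Let $a_t$ solve
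$$
\dot a_t=\frac1n\sum_ir_i(t)\phi_i(t),\qquad r_i(t)=y_i-\langle a_t,\phi_i(t)\rangle,\qquad a_0=0.\tag{8}
$$

**Proposition 1.** *The four quantities*
$$
\frac1n\sum_ir_i(t)\langle a_t,\nabla\phi_i(t)\rangle,\qquad\frac1n\sum_ir_i(t),\qquad\frac1n\sum_ir_i(t)^2,\qquad1-2\langle a_t,m_t\rangle+\langle a_t,\Sigma_{tt}a_t\rangle
$$
*are within $Cn^{-1/2}$ in $L^2$ of $\mathcal F_t[\theta]$, $0$, $q_{tt}$ and $e_{tt}$, respectively.*

*Proof.* We write $\approx$ for equality up to $O(n^{-1/2})$, uniformly in the time variables.

**Step 1: removing one sample.** Since $\frac d{dt}|a|^2=\frac2n\sum_ir_i(y_i-r_i)\le B^2/2$, we have $|a_t|\le C$. Let $U_{ts}$ be the propagator of $-\frac1n\sum_i\phi_i(t)\phi_i(t)^\top$, so that $\|U_{ts}\|\le1$. Define $a^i$ and $U^i$ by omitting sample $i$ and keeping the factor $1/n$. They satisfy the same bounds. Duhamel's formula gives
$$
a_t=a^i_t+\frac1n\int_0^tU^i_{t\tau}\phi_i(\tau)r_i(\tau)\,d\tau,\qquad U_{ts}=U^i_{ts}-\frac1n\int_s^tU^i_{t\tau}\phi_i(\tau)\phi_i(\tau)^\top U_{\tau s}\,d\tau.\tag{9}
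$$
Fix $s$ and a unit vector $v$. Put $z_i(t)=\langle\phi_i(t),U_{ts}v\rangle$, with propagators set to zero for $t<s$. Put $\Gamma^i_{t\tau}=\frac1n\phi_i(t)^\top U^i_{t\tau}\phi_i(\tau)$, so that $|\Gamma^i|\le C$. By (9),
$$
\begin{aligned}
r_i(t)+\int_0^t\Gamma^i_{t\tau}r_i(\tau)\,d\tau&=y_i-\langle a^i_t,\phi_i(t)\rangle,\\
z_i(t)+\int_0^t\Gamma^i_{t\tau}z_i(\tau)\,d\tau&=\langle\phi_i(t),U^i_{ts}v\rangle .
\end{aligned}\tag{10}
$$
The right sides have bounded moments of every order, by independence and Lemma 1. By Grönwall's inequality, so do $r_i(t)$ and $z_i(t)$. Then (9) shows that $\langle a_t,\psi_i\rangle$ has bounded moments for every feature. It also shows that $|a_t-a^i_t|$ and $|(U_{ts}-U^i_{ts})v|$ are $O(n^{-1/2})$ in every $L^p$ with $p<\infty$, and that $\|U_{ts}-U^i_{ts}\|_*\le C$.

**Step 2: the self-influence is deterministic.** Let $\tilde G=\mathbb EU$, and fix $H$ with $\|H\|\le1$. Removing one sample changes $\frac1n\langle HU_{ts},\mathbb E\psi\psi'^\top\rangle$ by at most $C/n$, so this quantity has variance $O(1/n)$. Combine this with Lemma 1(2), applied conditionally on the other samples. We get
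$$
\tfrac1n\psi_i^\top HU^i_{ts}\psi'_i\approx\tfrac1n\langle H\tilde G_{ts},\mathbb E\psi\psi'^\top\rangle\quad\text{in }L^2.\tag{11}
$$
Let $\tilde\Gamma$ and $\tilde{\mathcal Q}$ be built from $\tilde G$ as in (1). Replace $\Gamma^i$ by $\tilde\Gamma$ in (10) and use Hölder's inequality. In $L^{3/2}$,
$$
r_i(t)\approx\tilde{\mathcal Q}_t\big[y_i-\langle a^i_\cdot,\phi_i(\cdot)\rangle\big],\qquad z_i(t)\approx\tilde{\mathcal Q}_t\big[\langle\phi_i(\cdot),U^i_{\cdot s}v\rangle\big].\tag{12}
$$
We may therefore use (11) and (12) inside an expectation whenever the other factors have bounded moments.

**Step 3: the response.** For a unit vector $v'$, exchangeability and (12) give
$$
\partial_t\langle v',\tilde G_{ts}v\rangle=-\mathbb E\,\langle v',\phi_1(t)\rangle z_1(t)\approx-\big\langle v',\tilde{\mathcal Q}_t[\Sigma_{t\cdot}\tilde G_{\cdot s}]v\big\rangle .
$$
Here we used that $U^1$ is independent of sample $1$ and that $\|\mathbb EU^1-\tilde G\|\approx0$. Thus $\tilde G$ satisfies (1) up to $O(n^{-1/2})$ in operator norm. By Lemma 2, $\tilde G\approx G$. We can now use $G$ and $\mathcal Q$ in (11) and (12).

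**Step 4: first and second moments.** Put $\tilde a_t=\mathbb Ea_t$, $\tilde A_{ts}=\mathbb Ea_ta_s^\top$ and $\tilde q_{ts}=\mathbb Er_1(t)r_1(s)$. Define $\tilde e$ from $\tilde a$ and $\tilde A$ by (4). Replacing $a$ by $a^1$ changes $\tilde a$ by $O(n^{-1/2})$, and changes $\tilde A$ by the same order in nuclear norm. Hence (12) gives
$$
\tilde q\approx(\mathcal Q\otimes\mathcal Q)\tilde e,\qquad\partial_t\tilde a_t=\mathbb Er_1(t)\phi_1(t)\approx\rho_tm_t-\mathcal Q_t[\Sigma_{t\cdot}\tilde a_\cdot].
$$
The second relation is obtained by testing against unit vectors. With (7), it gives $\tilde a\approx\bar a$.

For a feature $\psi$ and $\|H\|\le1$, expand $a_s$ by (9). Apply (12) to the term containing $a^1_s$, and (11) to the integral. The result is
$$
\begin{aligned}
\mathbb E\,r_1(t)\langle\psi_1,Ha_s\rangle\approx{}&\rho_t\langle\mathbb Ey\psi,H\tilde a_s\rangle-\mathcal Q_t\big[\langle H\tilde A_{s\cdot},\mathbb E\psi\phi(\theta_\cdot)^\top\rangle\big]\\
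&+\frac1n\int_0^s\tilde q_{t\tau}\langle HG_{s\tau},\mathbb E\psi\phi(\theta_\tau)^\top\rangle\,d\tau .
\end{aligned}\tag{13}
$$
For $\psi=\phi(\theta_t)$, the left side equals $\partial_t\langle H,\tilde A_{ts}\rangle$. Since $H$ is arbitrary, in nuclear norm
$$
\partial_t\tilde A_{ts}\approx-\mathcal Q_t[\Sigma_{t\cdot}\tilde A_{\cdot s}]+\rho_tm_t\bar a_s^\top+\frac1n\int_0^s\tilde q_{t\tau}\Sigma_{t\tau}G_{s\tau}^\top\,d\tau .
$$
By (7), $\tilde A$ and $\tilde q$ satisfy (3) up to $O(n^{-1/2})$. Lemma 2 now gives $(\tilde A,\tilde e,\tilde q)\approx(A,e,q)$.

Next take $\psi=\partial_j\phi(\theta_t)$, $H=I$ and $s=t$ in (13). The right side becomes the $j$-th coordinate of $\mathcal F_t[\theta]$, up to $O(n^{-1/2})$. Also $\mathbb Er_1(t)\approx0$ by (12), because $y$ and $\phi$ are centered. All four quantities thus have the stated means up to $O(n^{-1/2})$.

**Step 5: variances.** Write any coordinate of the four quantities as $X(a_t)$, where $X$ is a polynomial of degree at most two. Let $X^i$ omit the $i$-th summand; for the fourth quantity, take $X^i=X$. By Step 1, $X(a_t)-X^i(a_t)=O(1/n)$ in $L^2$.

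The Hessian of $X^i$ and the vector $\zeta=\nabla X^i(a^i_t)$ are independent of sample $i$. Their norms are at most $C(1+\Lambda)^2$. By (9),
$$
X^i(a_t)-X^i(a^i_t)=\frac1n\int_0^t\big\langle(U^i_{t\tau})^\top\zeta,\phi_i(\tau)\big\rangle r_i(\tau)\,d\tau+O\big((1+\Lambda)^2|a_t-a^i_t|^2\big).
$$
Both terms are $O(1/n)$ in $L^2$, by Lemma 1, Step 1 and Hölder's inequality. Efron–Stein gives $\operatorname{Var}X(a_t)=O(1/n)$. ∎

### A.4 Difference between Real and Effective Dynamics

*Proof of Theorem 1.* By Lemma 2 and Picard iteration, (5) has a unique solution up to the time $T'$ at which it reaches $\partial\mathcal B$, or up to $T'=T$ if it does not. This path is deterministic. Let $a_t$ solve (8) along it.

The intercept absorbs the mean of the features. With $\bar r=\frac1n\sum_ir_i$ and $\mathbf y=(y_1,\dots,y_n)$,
$$
R(\theta,a)=\frac1{2n}\sum_ir_i^2-\frac12\bar r^2=\frac12\big|\Pi\big(n^{-1/2}\mathbf y-\Psi(\theta)^\top a\big)\big|^2 .
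$$
The pair $(\theta_t,a_t)$ therefore satisfies the gradient flow equation of $R$ with a defect of size at most
$$
\Big|\frac1n\sum_ir_i(t)\langle a_t,\nabla\phi_i(t)\rangle-\mathcal F_t[\theta]\Big|+C\Lambda|\bar r(t)| .
$$
Apply Proposition 1, Lemma 1 and Markov's inequality. With probability at least $1-\delta/2$, we have $\Lambda\le C$ and the time integral of the defect is at most $Cn^{-1/2}$.

On this event, $\nabla R$ is $C$-Lipschitz on a convex set $\mathcal B\times\{|a|\le C\}$ containing both trajectories. They start at distance at most $n^{-1/2}$. Grönwall's inequality keeps them within $Cn^{-1/2}$ of each other on $[0,T']$.

The real kernels stay at distance at least $1$ from $\partial\mathcal B$. For large $n$, the deterministic path therefore cannot reach $\partial\mathcal B$, and $T'=T$.

At $(\theta_t,a_t)$, the training risk is half the third quantity of Proposition 1, minus $\bar r^2/2$. The test risk is half the fourth, plus $\bar r^2/2$. Both risks are $C$-Lipschitz on the same convex set. One more use of Markov's inequality finishes the proof. ∎

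## Appendix B. Deep CNNs with Few Samples

**Lemma 3.** *Let $h$ be a bounded function of a patch, and let $\Xi\in\mathbb R^{P\times n}$ have entries $P^{-1/2}(h(x_{i,u})-\mathbb Eh(\xi))$. For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, $\Delta$ and a bound on $h$, such that for $n\le cP$,*
$$
\|\Xi^\top\Xi-\operatorname{Var}h(\xi)\,I\|\le\varepsilon
$$
*with probability at least $1-Ce^{-cP}$.*

*Proof.* For a unit vector $v$, the coordinates of $\sqrt P\,\Xi v$ are $C$-sub-Gaussian with variance $\operatorname{Var}h(\xi)$. Those of one colour are independent. Bernstein's inequality in each colour class gives $\big||\Xi v|^2-\operatorname{Var}h(\xi)\big|\le\varepsilon/2$, except with probability $Ce^{-c'P}$. Take a union bound over a $1/4$-net of at most $9^n$ vectors. ∎

**Lemma 4.** *Let $V_0=V(\theta_0)>0$. The solution of (6) is global, with $V(\theta^H_t)\ge V_0$ and $0<\varrho_t\le e^{-V_0t}$. Its length after time $t$ is at most $\varrho_t/\sqrt{V_0}$.*

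*Proof.* Regard $\tilde g(\theta)=g(\theta;\xi)-\mathbb Eg(\theta;\xi)$ as an element of $L^2$. Put $h_t=\int_0^t\varrho_s\tilde g(\theta^H_s)\,ds$. Then (6) is the gradient flow of $\varrho^2/2$ in $(h,\theta)$, where $\varrho=1-\langle h,\tilde g(\theta)\rangle$. It is therefore global, and
$$
\dot\varrho=-\varrho\big(V+|\langle h,\nabla\tilde g\rangle|^2\big).
$$
So $\varrho>0$. Writing $V_t=V(\theta^H_t)$, we obtain
$$
\int_0^t\varrho_sV_s\,ds\le1-\varrho_t=\langle h_t,\tilde g(\theta^H_t)\rangle\le\sqrt{V_t}\int_0^t\varrho_s\sqrt{V_s}\,ds .
$$
The ratio $\chi_t=\int_0^t\varrho V\big/\int_0^t\varrho\sqrt V$ thus satisfies $\chi_t\le\sqrt{V_t}$. Its derivative has the sign of $\sqrt{V_t}-\chi_t$, and $\chi_{0+}=\sqrt{V_0}$. Hence $V_t\ge V_0$, which gives the decay of $\varrho$. The speed of the flow is at most $-\dot\varrho/\sqrt{V_0}$, which gives the length bound. ∎

*Proof of Theorem 2.* Put $\alpha=\nu^2=n/P$ and fix $T$. By Lemma 1, $\Sigma$ and $\nabla\Sigma$ have operator norm $O(\alpha)$ and nuclear norm $O(n)$. The vectors $m$ and $\nabla m$ are $O(\sqrt\alpha)$. Also $\frac1n\operatorname{tr}\Sigma=k$.

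For any path in $\mathcal B$, equations (1)–(4) and Lemma 2 now give, in turn,
$$
G_{ts}=I+O(\alpha),\qquad\Gamma_{ts}=k(\theta_t,\theta_s)+O(\alpha),\qquad|\bar a_t|=O(\sqrt\alpha),
$$
$$
e_{ts}=1+O(\alpha),\qquad q_{ts}=\rho_t\rho_s+O(\alpha).
$$
The population term of (5) is therefore $O(\alpha)$, and the Hebbian term differs from the right side of (6) by $O(\alpha)$. The path $\theta^H$ stays in $\mathcal B$ by its energy identity. By Grönwall's inequality and Theorem 1, with probability at least $1-\delta/2$,
$$
\sup_{t\le T}|\hat\theta_t-\theta^H_t|+\big|R(T)-\varrho_T^2/2\big|\le C_T(\alpha+n^{-1/2}),\tag{14}
$$
where $R(T)$ is the training risk at time $T$.

It remains to treat later times. Apply Lemma 3 to each channel at the deterministic point $\theta^H_\infty$. This gives $\Psi^\top\Psi\succeq(V_0/2)I$ there. Apply Lemma 1(3) to the unit ball around that point. With probability at least $1-\delta/2$, we then have $\Psi^\top\Psi\succeq(V_0/4)I$ on a ball $\mathcal B_0$ around $\theta^H_\infty$ whose radius does not depend on $T$.

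While $\hat\theta_t\in\mathcal B_0$, the readout gradient alone gives $|\nabla R|\ge c\sqrt R$. So $R$ decays exponentially, and the speed of the flow is at most $-\frac2c\frac d{dt}\sqrt R$. The length travelled in $\mathcal B_0$ after time $T$ is thus at most $2\sqrt{R(T)}/c$.

Choose $T$ so that $\varrho_T$ is small compared with $\eta$ and the radius of $\mathcal B_0$. Then make the right side of (14) smaller than $\varrho_T^2$. The real flow never leaves $\mathcal B_0$ after time $T$, and both paths stay within $\eta/2$ of $\theta^H_\infty$. ∎

## Appendix C. Two-Layer CNNs with Small Initialization

### C.1 Normalized Dynamics

Let $\Xi(w)$ be the matrix of Lemma 3 for $h=\sigma(\langle w,\cdot\rangle)$, and let $\mathsf y=\Pi\mathbf y/|\Pi\mathbf y|$. By homogeneity, rescaling the weights and time by data-dependent constants turns training into the gradient flow of $\frac12|r|^2$, where
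$$
r=\mathsf y-F,\qquad F=\sum_\beta F_\beta,\qquad F_\beta=\Pi\,\Xi(w_\beta)^\top a_\beta .
$$
We drop hats. For a set $I$ of channels, let $\omega_I$ collect their kernels and readouts, and put
$$
F_I=\sum_{\beta\in I}F_\beta,\qquad N_I=\tfrac12|\omega_I|^2,\qquad h_I=\langle F_I,\mathsf y\rangle .
$$
We omit $I$ when it contains all channels.

Let $J_I$ be the Jacobian of $F_I$ computed by backpropagation. An absolutely continuous preactivation has derivative zero almost everywhere on its zero set. The chain rule therefore holds for any choice of $\sigma'(0)$, and almost everywhere
$$
\dot\omega_I=J_I^\top r,\qquad\dot F_I=J_I\dot\omega_I,\qquad J_I\omega_I=2F_I .
$$
We also have $\|J_I\|\le L|\omega_I|$ and $|F_I|\le LN_I$, where $L$ depends on the data but not on $M$. Since $|r|$ decreases, solutions are global and no nonzero channel reaches zero in finite time.

Put $\ell(w)=|\Xi(w)\mathsf y|$ and $\ell_*=\max_{|w|=1}\ell(w)$. If $\lambda\ge\ell_*$ and $h\ge\lambda N/2$, then
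$$
|\theta|^2\ge\frac N8,\qquad\frac{\sum_\beta\ell(w_\beta)^2}{|\theta|^2}\ge\lambda^2-16\lambda\Big(\lambda-\frac hN\Big).\tag{15}
$$
The first bound follows from $h\le\lambda|a||\theta|$ and $|a|^2\le2N$. The second follows from the first and from $h\le\frac\lambda2|a|^2+\frac1{2\lambda}\sum_\beta\ell(w_\beta)^2$.

### C.2 The Initial Stage

**Proposition 2.** *Suppose $\ell_*>0$, and let $T_1=\frac1{4\ell_*}\log\frac1{N(0)}$. Under Assumption 3, in probability and uniformly over solutions,*
$$
N(T_1)\to0,\qquad h(T_1)/N(T_1)\to\ell_*,\qquad|\theta_{T_1}|/|\theta_0|\to\infty .
$$

*Proof.* We have $N(0)=O(M\epsilon^2)\to0$ with probability tending to one, so $T_1\to\infty$. Since $\dot N=2h-2|F|^2\le2\ell_*N$, both $\sup_{t\le T_1}N$ and $\int_0^{T_1}N\,dt$ are $O(\sqrt{N(0)})$.

Let $c_I=h_I/N_I$ and $p=J_I^\top\mathsf y-c_I\omega_I$. Then $p\perp\omega_I$, and so
$$
\dot c_I=\frac{|p|^2-\langle p,J_I^\top F\rangle}{N_I}\ge-\frac{L^2}2|F|^2,\qquad\Big|\frac d{dt}\log N_I-2c_I\Big|\le2L|F| .
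$$
Thus each $c_I$ can decrease by only $o(1)$ on $[0,T_1]$.

Fix $\varepsilon>0$. The conditions $c_\beta(0)>\ell_*-\varepsilon$ and $N_\beta(0)>\epsilon^2$ define a nonempty open set of values of $\omega_\beta(0)/\epsilon$. A fixed positive fraction of the channels therefore satisfies them, with probability tending to one. Each of these channels grows at rate at least $2(\ell_*-\varepsilon-o(1))$. Hence
$$
2(\ell_*-\varepsilon-o(1))T_1-O(1)\le\log\frac{N(T_1)}{N(0)}\le2\Big(\frac{h(T_1)}{N(T_1)}+o(1)\Big)T_1 .
$$
Since $h/N\le\ell_*$ and $\varepsilon$ is arbitrary, $h(T_1)/N(T_1)\to\ell_*$. The growth of $\theta$ follows from the first bound in (15). ∎

**Lemma 5.** *If $n,P\to\infty$ with $n\le KP$, then $\sup_{|w|=1}\big|\ell(w)^2-V(w)-\frac nPS(w)\big|\to0$ in probability, uniformly over labelling rules.*

*Proof.* Let $\psi_i(w)$ be the $i$-th column of $\sqrt P\,\Xi(w)$, and put $Y(w)=(nP)^{-1/2}\sum_iy_i\psi_i(w)$. The variable $|\psi_1|^2/P$ has mean $V(w)$ and variance $O(1/P)$. Therefore
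$$
\mathbb E|Y|^2=\tfrac1P\mathbb E\,y_1^2|\psi_1|^2+\tfrac{n-1}PS(w)=V(w)+\tfrac nPS(w)+O(P^{-1/2}).
$$
Let $Y^i$ omit sample $i$. Then $|Y|^2-|Y^i|^2=2(nP)^{-1/2}y_i\langle\psi_i,Y^i\rangle+O(1/n)$. The sub-Gaussian bound of Lemma 1(1) uses only boundedness, so it applies here. Efron–Stein gives $\operatorname{Var}|Y|^2=O(1/P+1/n)$. This proves convergence of $|Y(w)|^2$ at each $w$.

For uniformity, note that each summand of $Y(w)-Y(w')$ has norm at most $C|w-w'|/\sqrt n$. By Bessel's inequality, the sum has mean of norm at most $C\sqrt K|w-w'|$. Independent centered vectors in a Hilbert space satisfy the Marcinkiewicz–Zygmund inequality $\mathbb E|\sum X_i|^p\le C_p\mathbb E(\sum|X_i|^2)^{p/2}$ for $p\ge2$. Hence
$$
\mathbb E|Y(w)-Y(w')|^p\le C_p|w-w'|^p .
$$
For $p>2d$, Kolmogorov's continuity criterion bounds the expected $\frac12$-Hölder constant of $Y$ on the unit ball. A finite net then gives uniform convergence.

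The same Hölder bound holds with every $y_i$ replaced by $1$. Since the empirical label mean tends to zero, centering the labels changes $Y$ by $o(1)$ uniformly in $w$. Finally, $|\Pi\mathbf y|^2/n\to1$. ∎

Theorem 3(a) follows from Proposition 2, Lemma 5, and (15) with $\lambda=\ell_*$.

### C.3 Persistence until Convergence

*Proof of Theorem 3(b).* We choose a small $\kappa>0$ and then a much smaller $\varepsilon>0$. Apply Lemma 3 on a $1/P$-net of the unit sphere, which has at most $(3P)^d$ points. Extend the result by $\|\Xi(w)-\Xi(w')\|\le2B\sqrt n|w-w'|$. If $P\ge Cn$, then with probability at least $1-\delta$,
$$
\|\Xi(w)^\top\Xi(w)-V(w)I\|\le\varepsilon|w|^2\qquad\text{for all }w.\tag{16}
$$
This event does not involve the labels. Put
$$
\lambda=\sqrt{V_*+\varepsilon},\qquad s=1-|r|,\qquad D=\lambda-s/N .
$$
Then $s\le h\le|F|\le\lambda N$, so $0\le h-s\le DN$. For small $F$ we have $s=h+O(|F|^2)$. Proposition 2 and (16) therefore give
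$$
D(T_1)\le\sqrt{V_*+\varepsilon}-\sqrt{V_*-\varepsilon}+o(1).
$$

**Descent of the loss.** Consider the interval after $T_1$ on which $|r|\ge\kappa$ and $D\le\kappa\lambda/4$. There $s\ge\lambda N/2$ and $h-s\le\kappa s/2$. It follows that $h<1$ and
$$
\mu:=\frac{\langle r,F\rangle}{|r|}=s-\frac{h-s}{|r|}\in[s/2,\,s].
$$
We have $\dot N=2|r|\mu>0$ and $|r|\dot s=|\dot\omega|^2\ge\dot N^2/(2N)$. Hence
$$
\dot s\ge\mu\dot N/N\ge\kappa\lambda^2N/8 .
$$
Since $s\le1$, this gives $\int N\,dt\le8/(\kappa\lambda^2)$. As $N$ increases, the interval is finite.

Next,
$$
(h-s)(|r|+1-h)=|F|^2-h^2\le\lambda^2N^2-h^2\le2\lambda N^2D ,
$$
so $h-s\le2\lambda N^2D/\kappa$. Therefore
$$
\dot D\le\frac{(s-\mu)\dot N}{N^2}=\frac{2\mu(h-s)}{N^2}\le\frac{4\lambda^2}\kappa ND .
$$
Grönwall's inequality yields $D\le e^{32/\kappa^2}D(T_1)$. For small $\varepsilon$ and large $M$, this is at most $\kappa\lambda/8$. The interval must then end at a time $T_2$ with $|r|=\kappa$. By (15) and (16), throughout $[T_1,T_2]$,
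$$
V(\theta_t)/|\theta_t|^2\ge V_*-2\kappa\lambda^2.\tag{17}
$$

**Convergence.** At $T_2$ we have $1/(16\lambda)\le|\theta|^2\le4/\lambda$. The function $\sqrt{V(\theta)}$ is $B$-Lipschitz for every $M$. By (17), $V(\theta)-\varepsilon|\theta|^2\ge c^2$ on a ball of radius $c$ around $\theta_{T_2}$. Here $c$ is independent of $M$, and of $\kappa$ and $\varepsilon$ once they are small. In that ball, (16) gives
$$
|\dot\omega|^2\ge\sum_\beta|\Xi(w_\beta)r|^2\ge c^2|r|^2,\qquad-\frac d{dt}|r|=\frac{|\dot\omega|^2}{|r|}\ge c|\dot\omega| .
$$
The path travelled in the ball after $T_2$ has length at most $\kappa/c$. If $\kappa<c^2$, the flow never leaves the ball. It converges, and $r\to0$ exponentially. The ratio in (17) changes by at most $C\kappa$ after $T_2$. Taking $\kappa$ small in terms of $\eta$ completes the proof. ∎
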